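# Linear clustering with unknown spherical errors

Claude

*Autonomous unpublished manuscript*

**Summary.** We model observations grouped around several affine subspaces as latent points on the subspaces plus errors. Within each group the error is independent of the latent point and spherically symmetric. Its distribution is otherwise arbitrary and may differ between groups. We prove that, in dimension at least two and for latent points with sub-Gaussian tails, the distribution of the observations determines the joint distribution of latent point and error. No separation of the groups and no moments of the errors are needed. If no group gives mass to a proper affine subspace of its own subspace, then the number of groups, their distinct subspaces and all the latent and error distributions are identifiable. The main theorem also covers a wide class of curved algebraic structures. When, in addition, the number and common dimension of the subspaces are given and the latent points lie in a known ball, a minimum distance estimator is consistent for the whole model. If a proportion $\alpha$ of the sample is replaced by arbitrary points, it recovers the subspaces with error $O_P\{(n^{-1/2}+\alpha)^\theta\}$ for every $\theta<1/2$.

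*Keywords:* Affine subspaces, Deconvolution, Errors in variables, Identifiability, Nonparametric mixtures, Robustness.

## 1. Introduction

Clusters are often produced by linear relations among the variables, so that the data lie near several lines, planes or other affine subspaces. Van Aelst et al. (2006) fitted $k$ such subspaces by minimizing squared orthogonal distances. García-Escudero et al. (2009) made the fit resistant to outliers by trimming, and proved its consistency for the population optimum when that optimum is unique. In their Remark 1 they pointed out that this optimum need not be the structure that generated the data, as happens with other classification criteria (Bryant and Williamson 1978). Their criterion also presupposes equal scatter and a common dimension. A more basic question is thus left open: when the groups overlap and the error distributions are unknown, can the generating subspaces be recovered at all?

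We study this question in the errors-in-variables model that underlies orthogonal regression (see Zamar 1989 for one group). An observation in $\mathbb R^p$ is $X=Y+Z$. In group $j$ the latent point $Y$ lies on an affine subspace $h_j$, and $Z$ is an independent spherically symmetric error. The distribution of $X$ is
$$P=\sum_{j=1}^k\mu_j*\nu_j, \tag{1}$$
where $\mu_j$ is a measure on $h_j$ whose mass is the weight of the group, and $\nu_j$ is a spherical probability measure. Everything on the right of (1) is unknown.

Earlier solutions need more information about the errors. Lerman and Zhang (2011) obtained recovery up to an error that vanishes with the noise level. González-Sanz et al. (2025) estimated algebraic sets, including unions of lines, at parametric or nearly parametric rates under normal errors with known covariance. Closest to our setting, Chakraborty and Nguyen (2026) proved identifiability of mixtures of the form (1) with errors in a parametric family. Gassiat et al. (2022) allowed a single unknown error distribution, provided that it has two independent blocks of coordinates; among spherical distributions, only the normal ones do. For clusters around points, unknown symmetric errors were treated by Bordes et al. (2006) and Hunter et al. (2007), for two or three univariate groups with a common shape, and elliptical families by Holzmann et al. (2006).

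We show that spherical symmetry alone suffices. If $p\ge2$ and $Y$ has sub-Gaussian tails, then $P$ determines the joint distribution $\sum_j\mu_j\otimes\nu_j$ of $(Y,Z)$ (Theorem 1). The subspaces may cross, be parallel or have different dimensions, and hyperplanes are included. The errors may be arbitrarily large and heavy-tailed, and their characteristic functions may vanish. For a given number of non-degenerate groups of given common dimension, with latent points in a known ball, we obtain a consistent and robust estimator with a polynomial rate (Theorems 2 and 3). For general manifolds, by comparison, rates are logarithmic even when the normal error distribution is known (Genovese et al. 2012).

Like Gassiat et al. (2022), we use the fact that the latent characteristic functions are entire. The new step is to follow them to infinity along the complex spheres $\sum_i\xi_i^2=t$, on which the error characteristic functions are constant. There the equations of the subspaces force a very simple dependence on $t$. Rescaling at a weighted maximum, which we use to see this, is a classical device in function theory (see Zalcman 1975).

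## 2. Population problem

Throughout, $p\ge2$. Call a nonzero real polynomial *non-circular* if its homogeneous part of highest degree is not divisible by $|x|^2$. Nonconstant affine functions are non-circular. Since $|x|^2$ is irreducible over $\mathbb R$, products of non-circular polynomials are non-circular.

A finite signed measure $\mu$ is a *signal* if it is concentrated on the zero set of a non-circular polynomial and
$$\int e^{c|x|^2}\,d|\mu|(x)<\infty\quad\text{for some }c>0. \tag{2}$$
In particular, every measure that satisfies (2) and is carried by finitely many proper affine subspaces is a signal.

**Theorem 1.** *Let $\mu_1,\dots,\mu_m$ be signals and $\nu_1,\dots,\nu_m$ finite spherical measures. If $\sum_j\mu_j*\nu_j=0$, then $\sum_j\mu_j\otimes\nu_j=0$.*

Applied to the difference of two representations (1) in which all the latent measures are signals, the theorem says that they give the same distribution of $(Y,Z)$.

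Call a nonzero positive measure on $h$ *non-degenerate* if it gives no mass to any proper affine subspace of $h$. This prevents, for instance, two point clusters from being counted as one line.

**Corollary 1.** *Consider the representations (1) in which the $h_j$ are distinct proper affine subspaces, of any dimensions, and each $\mu_j$ is non-degenerate on $h_j$ and satisfies (2). A distribution $P$ has at most one such representation, up to the order of the groups.*

The posterior probabilities of group membership are then also determined by $P$.

We next ask whether the solution is stable. Fix $k$, a dimension $d<p$ and a closed ball $B$ centered at the origin. Let $\mathcal C$ be the class of models $(h_j,\mu_j,\nu_j)_{j\le k}$ in which

- the $h_j$ are $d$-dimensional affine subspaces meeting $B$,
- the $\mu_j\ge0$ are concentrated on $h_j\cap B$ and their masses add up to one, and
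- the $\nu_j$ are arbitrary spherical probability measures.

A model in $\mathcal C$ is *regular* if its subspaces are distinct and its $\mu_j$ are non-degenerate.

Write $\widehat\mu(\xi)=\int e^{i\xi\cdot x}d\mu(x)$. Let $\rho(P,P')$ be the $L^2$ distance between $\widehat P$ and $\widehat{P'}$ with respect to the standard normal distribution on $\mathbb R^p$. It metrizes weak convergence of probability measures. For $H=(h_1,\dots,h_k)$ and $H'=(h'_1,\dots,h'_k)$, put
$$\eta(H,H')=\min_\tau\ \max_j\ \sup_{x\in h_j\cap B}\operatorname{dist}(x,h'_{\tau(j)}),$$
where $\tau$ runs over the permutations of the groups.

**Theorem 2.** *Fix a regular model in $\mathcal C$, with distribution $P$ and subspaces $H$.*

*(a) Let models $(h_j^n,\mu_j^n,\nu_j^n)_{j\le k}$ in $\mathcal C$ have distributions $P^n$ with $\rho(P^n,P)\to0$. Then, after relabeling, $h_j^n\to h_j$, and $\mu_j^n\to\mu_j$ and $\nu_j^n\to\nu_j$ weakly.*

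*(b) For every $\theta\in(0,1/2)$ there is a constant $C$, depending on $\theta$, $B$ and the fixed model, such that*
$$\eta(H,H')\le C\rho(P,P')^\theta$$
*for every model in $\mathcal C$ with distribution $P'$ and subspaces $H'$.*

The competing models need not be regular. All proofs are in the appendix.

## 3. Sample problem and consistency

Let $X_1,\dots,X_n$ be independent with distribution $P$. At most $\alpha n$ of them are replaced by arbitrary points, which may depend on the whole sample. Let $\widetilde P_n$ be the empirical distribution of the resulting data. As estimator we take any model $(h_j^n,\mu_j^n,\nu_j^n)_{j\le k}$ in $\mathcal C$, with subspaces $H^n$, whose distribution $P^n$ satisfies
$$\rho(P^n,\widetilde P_n)\le\inf_{\mathcal C}\rho(P',\widetilde P_n)+3n^{-1/2}. \tag{3}$$
No knowledge of $\alpha$ is required. Minimum distance fits are known to estimate $P$ robustly (Donoho and Liu 1988; Chérief-Abdellatif and Alquier 2022). Theorem 2 transfers this property to the latent structure.

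**Theorem 3.** *Let $P$ come from a regular model in $\mathcal C$.*

*(a) If $\alpha=\alpha_n\to0$, the convergences in Theorem 2(a) hold almost surely.*

*(b) For every $\theta\in(0,1/2)$ there is a constant $C$, depending on $\theta$, $B$ and the model, such that for all $n$, $\alpha$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\eta(H,H^n)\le C\Big(\alpha+\sqrt{\log(2/\delta)/n}\Big)^{\theta}.$$

Without outliers the rate is thus $n^{-r}$ for every $r<1/4$, whatever the spherical error distributions are.

## 4. Algorithm

Problem (3) can be made finite-dimensional. Each $\nu_j$ is a mixture of uniform distributions on spheres. Replace it by the average of $n$ independent draws from this mixture, and replace $\mu_j$ by $n$ independent atoms with the same total mass. Each of the two replacements changes the distribution by at most $n^{-1/2}$ in expected $\rho$-distance. It is therefore enough to minimize, to within $n^{-1/2}$, over models with $n$ atoms and $n$ radii per group. A natural descent scheme is the following.

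*Step 1:* Choose starting subspaces, for instance by the method of García-Escudero et al. (2009). Place atoms on them and choose radii.

*Step 2:* Minimize $\rho^2$ over the masses of the atoms, and then over the weights of the radii. Both problems are convex quadratic programs.

*Step 3:* Move the subspaces, atoms and radii so as to decrease $\rho^2$, and return to Step 2.

We do not claim that this scheme attains (3). Theorem 2(b) applies, however, to any fit in $\mathcal C$ with a small criterion value, no matter how it was found.

## 5. Examples

### 5.1. Structures that are covered

Corollary 1 applies to crossing segments in the plane and to the walls and ceiling of a corridor, the two configurations considered by García-Escudero et al. (2009), with any latent densities on them. It also applies to normal latent distributions, and to mixtures of points, lines and planes.

Theorem 1 covers curved structures as well. A nonzero form that omits one variable is not divisible by $|x|^2$. Hence the latent points may lie on graphs of polynomials or on finitely many polynomial spline pieces. They may also lie on any real algebraic set of dimension at most $p-2$, since its projection to $\mathbb R^{p-1}$ satisfies a polynomial equation. Parabolas, hyperbolas and ellipses other than circles are allowed too.

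### 5.2. The assumptions cannot be dropped

*Circular structures.* The uniform distribution on a sphere can be regarded either as the latent distribution or as the error distribution. So the polynomial cannot be arbitrary.

*Heavy latent tails.* Without (2), a whole group can be invisible. Let $p=2$, let $\nu_1$ be spherical with $\widehat\nu_1$ supported in the unit disc, and let $\nu_2=\nu_1*N(0,I)$. Let $\mu_1$ be $\varepsilon$ times the standard normal distribution on the first axis, and $\mu_2$ be $1-\varepsilon$ times the Cauchy distribution on the second axis.

Choose a real even Schwartz function $\chi$ with $\widehat\chi(t)=e^{t^2/2}$ on $[-1,1]$, and regard it as a signed density on the second axis. Since $e^{-\xi_1^2/2}\widehat\nu_1=e^{\xi_2^2/2}\widehat\nu_2$, we have
$$\mu_1*\nu_1+\mu_2*\nu_2=(\mu_2+\varepsilon\chi)*\nu_2 .$$
For small $\varepsilon$, $\mu_2+\varepsilon\chi$ is a probability measure. Two linear groups and one linear group then give the same distribution.

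## 6. Discussion

Under spherical errors and light latent tails, the overlap of linear groups does not make the generating structure ambiguous. Neither a parametric error family nor equal scatter is needed to identify it. Our errors are spherical in the whole space. Errors confined to the orthogonal complement of each subspace form a different model, which we have not treated.

Several questions remain. We do not know whether the exponent in Theorem 2(b) is optimal. Its constant comes from a compactness argument, so it is not explicit, and we do not claim that it is uniform over models. Latent tails between the sub-Gaussian case and the example of Section 5.2 are not settled. Finally, an efficient algorithm guaranteed to attain (3) would be needed for routine use.

## 7. Appendix: Proofs

For $\xi,\zeta\in\mathbb C^p$, let $\xi\cdot\zeta=\sum_i\xi_i\zeta_i$, let $|\xi|$ be the Hermitian norm, and put $s=s(\xi)=\xi\cdot\xi$. An *interval* is a compact subinterval of $(0,\infty)$ with nonempty interior. Let $\mathcal E$ be the ring of finite sums $\sum_c r_c(t)e^{ct}$, with $c\in\mathbb C$ and $r_c\in\mathbb C[t]$. Its nonzero elements have isolated zeros.

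For orthonormal $y,y'\in\mathbb R^p$ and $r>0$, consider the curve
$$\xi(w)=\tfrac r2\{w(y+iy')+w^{-1}(y-iy')\},\qquad w\in\mathbb C\setminus\{0\}. \tag{4}$$
It lies in the complex sphere $\{s=r^2\}$ and is real for $|w|=1$. Every point of this sphere lies on such a curve, because its real and imaginary parts are orthogonal. Hence an entire function that vanishes on the real sphere vanishes on the complex one.

We use operators
$$D=\sum_{|\beta|+|\beta'|\le N}d_{\beta\beta'}\,\xi^\beta\partial^{\beta'},\qquad \sigma(\omega)=\sum_{|\beta'|=N}d_{0\beta'}\,\omega^{\beta'},\qquad N\ge1. \tag{5}$$
Call $D$ *admissible* if $\sigma(y+iy')\ne0$ for a dense set of orthonormal pairs. Under composition the degrees $N$ add and the forms $\sigma$ multiply, so products of admissible operators are admissible.

If $q$ is non-circular and nonconstant, then $e^{cs}q(-i\partial)e^{-cs}=q(-i(\partial-2c\xi))$ is admissible for every $c\in\mathbb C$. Indeed, its form $\sigma$ is a nonzero multiple of the leading form of $q$, and the nonnegative multiples of the vectors $y+iy'$ fill the cone $\{s=0\}$. For $p\ge3$, $s$ is irreducible over $\mathbb C$, so $\sigma(y+iy')$ is a nonzero analytic function on the connected manifold of orthonormal pairs. For $p=2$, a real form that vanishes at one $y+iy'$ also vanishes at its conjugate, and is therefore divisible by $s$.

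We also need the following fact.

(F) *If $D$ has constant coefficients, $Df=0$, and $W$ is a differential operator with polynomial coefficients, then $D^MWf=0$ for large $M$.*

This holds because commutation with $D$ lowers the degree of the coefficients of $W$.

### 7.1. Auxiliary lemmas

**Lemma 1.** *Let $\Phi_n:\mathbb C^p\to\mathbb C^A$ be entire with $D_n\Phi_n=0$, where the $D_n$ have the form (5), with $N$ fixed, and converge coefficientwise to $D$. Let $L>0$ and $\varphi_n:\mathbb C^p\to(-\infty,\infty]$. Suppose that $|\Phi_n|\exp(-\varphi_n-L|s|^2)$ attains a positive maximum at $\xi_n$, and that*

- *$R_n=|\xi_n|\to\infty$ and $\omega_n=\xi_n/R_n\to\omega$, with $\sigma(\omega)\ne0$;*
- *$\varphi_n(\xi_n+\zeta/R_n)-\varphi_n(\xi_n)\to\operatorname{Re}(\lambda\cdot\zeta)$ locally uniformly in $\zeta$, for some $\lambda\in\mathbb C^p$.*

*Then, for any interval $I$ and along a subsequence, there are continuous curves $\xi_n(t)$, $t\in I$, with $s(\xi_n(t))=t$ and $|\xi_n(t)-\xi_n|\le1$, such that*
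$$\Phi_n(\xi_n(t))/|\Phi_n(\xi_n)|\to v(t)\quad\text{uniformly on }I,$$
*where $0\ne v\in\mathcal E^A$. If $\lambda=0$ and $D$ has constant coefficients, then $v$ has polynomial entries.*

*Proof.* Put $s_n=s(\xi_n)$, $\Lambda_n=4L\overline{s_n}$ and
$$V_n(\zeta)=e^{-(\lambda+\Lambda_n\omega_n)\cdot\zeta}\,\Phi_n(\xi_n+\zeta/R_n)/|\Phi_n(\xi_n)|.$$
We have $s(\xi_n+\zeta/R_n)=s_n+2\omega_n\cdot\zeta+s(\zeta)/R_n^2$. The maximum property therefore gives, locally uniformly,
$$\log|V_n(\zeta)|\le4L|\omega\cdot\zeta|^2+2L|s_n|\,|\zeta|^2/R_n^2+o(1). \tag{6}$$
Since $|s_n|\le R_n^2$, Montel's theorem gives a subsequence with an entire limit $V$, and $|V(0)|=1$. The equation $D_n\Phi_n=0$ becomes
$$\sum d^{\,n}_{\beta\beta'}R_n^{|\beta|+|\beta'|-N}(\omega_n+\zeta/R_n^2)^\beta(\partial+\lambda+\Lambda_n\omega_n)^{\beta'}V_n=0. \tag{7}$$
If $|\Lambda_n|\to\infty$ along a subsequence, division by $\Lambda_n^N$ gives $\sigma(\omega)V=0$ in the limit, which is false. So we may assume that $s_n\to s_0$.

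Now (6) shows that $V$ is bounded on every complex hyperplane $\omega\cdot\zeta=\text{constant}$. By Liouville's theorem it is constant there. Thus
$$\Phi_n(\xi_n+\zeta/R_n)/|\Phi_n(\xi_n)|\to e^{\lambda\cdot\zeta}u(\omega\cdot\zeta)$$
for a nonzero entire function $u$ of one variable $\tau$. By (7),
$$\sum_{|\beta|+|\beta'|=N}d_{\beta\beta'}\,\omega^\beta\Big(\lambda+\omega\frac d{d\tau}\Big)^{\beta'}u=0 .$$
This equation has constant coefficients, and its leading coefficient is $\sigma(\omega)\ne0$. Hence $u\in\mathcal E^A$. If $\lambda=0$ and $D$ has constant coefficients, the equation reads $u^{(N)}=0$.

Finally take $\zeta=\tau\overline{\omega_n}$. The equation $s_n+2\tau+\tau^2s(\overline{\omega_n})/R_n^2=t$ has a continuous solution $\tau_n(t)$ that tends to $\tau(t)=(t-s_0)/2$ uniformly on $I$. The curves $\xi_n(t)=\xi_n+\tau_n(t)\overline{\omega_n}/R_n$ give the result, with $v(t)=e^{\tau(t)\lambda\cdot\overline\omega}u(\tau(t))$. ∎

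**Lemma 2.** *Let $\Phi:\mathbb C^p\to\mathbb C^A$ be entire and not identically zero, with $D\Phi=0$ for an admissible $D$. Suppose that $|\Phi|\le C\exp(K|\xi|^\kappa+K|s|^2)$, where $K>0$ and $1<\kappa\le2$. Let $\gamma_1,\dots,\gamma_A$ be continuous on an interval $I$, with*
$$\sum_a\gamma_a(s(\xi))\Phi_a(\xi)=0\quad\text{for all real }\xi\text{ with }s(\xi)\in I. \tag{8}$$
*Then the $\gamma_a$ are linearly dependent over $\mathcal E$ on $I$. If $\kappa<2$ and $D$ has constant coefficients, they are linearly dependent over $\mathbb C[t]$.*

*Proof.* By the remark after (4), equation (8) also holds for complex $\xi$ with $s(\xi)\in I$. Put
$$\varphi_n=2K|\xi|^\kappa-n\log|\sigma(\xi)|,\qquad F_n=|\Phi|\exp(-\varphi_n-K|s|^2).$$
The function $F_n$ tends to zero at infinity. Let it be maximal at $\xi_n=R_n\omega_n$, where $|\omega_n|=1$.

Choose a curve (4) with $\Phi(ry)\ne0$ and $\sigma(y+iy')\ne0$. Some Laurent coefficient of $\Phi(\xi(w))$ is nonzero. So on the circle $|w|=n^{1/\kappa}$ there is a point where $|\Phi(\xi(w))|\ge cn^{-m}$, with $c>0$ and $m$ independent of $n$. On that circle, for large $n$, we have $|\sigma(\xi(w))|\ge cn^{N/\kappa}$, $|\xi(w)|^\kappa\le Cn$ and $s=r^2$. Writing $t_n=R_n^\kappa/n$, we get
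$$n^{Nn/\kappa}e^{-Cn}\le F_n(\xi_n)\le C\,n^{Nn/\kappa}\big(|\sigma(\omega_n)|\,t_n^{N/\kappa}e^{-Kt_n}\big)^n .$$
Hence $t_n$ stays in a compact subset of $(0,\infty)$, and $|\sigma(\omega_n)|$ is bounded away from zero. In particular $R_n\to\infty$. Taylor expansion gives
$$\varphi_n(\xi_n+\zeta/R_n)-\varphi_n(\xi_n)=R_n^{\kappa-2}\operatorname{Re}\Big\{\Big(2K\kappa\,\overline{\omega_n}-\frac{\nabla\sigma(\omega_n)}{t_n\sigma(\omega_n)}\Big)\cdot\zeta\Big\}+o(1).$$
Lemma 1 thus applies along a subsequence, with $\lambda=0$ if $\kappa<2$. Evaluate (8) at $\xi_n(t)$, divide by $|\Phi(\xi_n)|$ and pass to the limit. This gives $\sum_av_a\gamma_a=0$ on $I$. ∎

**Lemma 3.** *Let $\mu_j$ be signals and $\pi_j\in\mathcal E$. If $\sum_j\pi_j(|\xi|^2)\widehat\mu_j(\xi)=0$ on $\mathbb R^p$, then $\sum_j\pi_j(t)\mu_j=0$ for every $t$.*

*Proof.* Write $\sum_j\pi_j(t)\mu_j=\sum_{c,m}(1+t)^me^{ct}\lambda_{c,m}$. The complex measures $\lambda_{c,m}$ are singular with respect to Lebesgue measure and have all moments. Suppose that some are nonzero. After multiplication by an exponential, we may assume that $c=0$ occurs and that all other exponents that occur have $\operatorname{Re}c\le0$.

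For these other $c$, the function $e^{c|\xi|^2}$ is the Fourier transform of a multiple of $e^{|x|^2/(4c)}$. All derivatives of this kernel grow at most polynomially, so its convolution with $\lambda_{c,m}$ is smooth. It follows that $\sum_{m\le M}(1-\Delta)^m\lambda_{0,m}$ is smooth, where $M$ is the largest index with $\lambda_{0,M}\ne0$.

Let $G\in L^1$ be the Bessel kernel, with $\widehat G=(1+|\xi|^2)^{-1}$. Elliptic regularity for $(1-\Delta)^M$ shows that
$$\lambda_{0,M}+\sum_{m<M}G^{*(M-m)}*\lambda_{0,m}$$
is smooth. So $\lambda_{0,M}$ is absolutely continuous as well as singular, a contradiction. ∎

**Lemma 4.** *Let $\mu_j$ be signals and let $g_j$ be continuous on an interval $I$. If $\sum_jg_j(|\xi|^2)\widehat\mu_j(\xi)=0$ for all real $\xi$ with $|\xi|^2\in I$, then $\sum_jg_j(t)\mu_j=0$ for every $t\in I$.*

*Proof.* We may assume that some $g_j$ is nonzero. Let $\gamma_1,\dots,\gamma_A$ be a maximal subfamily of the $g_j$ that is linearly independent over $\mathcal E$. Then $\pi_0g_j=\sum_a\pi_{ja}\gamma_a$, with $\pi_0,\pi_{ja}\in\mathcal E$ and $\pi_0\ne0$. The functions
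$$\Phi_a=\sum_j\pi_{ja}(s)\widehat\mu_j$$
satisfy (8). By (2) they are entire and bounded by $Ce^{K|\xi|^2}$.

Let $q$ be a nonconstant non-circular polynomial whose zero set carries all the $\mu_j$, so that $q(-i\partial)\widehat\mu_j=0$. Let $\mathcal W_c$ consist of the functions $e^{cs}\sum_jW_j\widehat\mu_j$, where the $W_j$ are differential operators with polynomial coefficients. Every such operator maps $\mathcal W_c$ into itself. By (F), each element of $\mathcal W_c$ is annihilated by a power of $e^{cs}q(-i\partial)e^{-cs}$.

The $\Phi_a$ lie in a finite sum of spaces $\mathcal W_c$. Annihilating the summands one after another produces an admissible $D$ with $D\Phi_a=0$ for all $a$. Lemma 2 now gives $\Phi_a=0$ for all $a$, and Lemma 3 gives $\sum_j\pi_{ja}(t)\mu_j=0$. Therefore $\pi_0(t)\sum_jg_j(t)\mu_j=0$ on $I$, and continuity removes the factor $\pi_0$. ∎

### 7.2. Proof of Theorem 1

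Write $\widehat\nu_j(\xi)=g_j(|\xi|^2)$, with $g_j$ continuous. Lemma 4 applies on every interval. Hence $\sum_jg_j(t)\mu_j=0$ for all $t>0$, and by continuity for $t=0$. Thus $\sum_j\widehat\mu_j(\xi)\widehat\nu_j(\xi')=0$ for all real $\xi$ and $\xi'$. This function is the Fourier transform of $\sum_j\mu_j\otimes\nu_j$. ∎

### 7.3. Proof of Corollary 1

By Theorem 1, $P$ determines $\sum_j\mu_j\otimes\nu_j$. For an affine subspace $h$, we have $\mu_j(h)>0$ only if $h_j\subset h$.

Suppose that the groups of dimension less than $m$ have been determined and subtracted. For $h$ of dimension $m$, the remaining measure gives mass to $h\times\mathbb R^p$ exactly when $h$ is one of the $h_j$. Its restriction to that set is then $\mu_j\otimes\nu_j$. Induction on $m$ completes the proof. ∎

### 7.4. Proof of Theorem 2

(a) Every subsequence has a further subsequence along which $h_j^n\to h_j^*$, $\mu_j^n\to\mu_j^*$ weakly and $\nu_j^n\to\nu_j^*$ vaguely. Since $B$ is compact, $P=\sum_j\mu_j^**\nu_j^*$. Comparison of total masses shows that $\nu_j^*$ is a probability measure whenever $\mu_j^*\ne0$. Theorem 1 gives $\sum_j\mu_j^*\otimes\nu_j^*=\sum_j\mu_j\otimes\nu_j$.

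Each $\mu_j$ is thus carried by the union of the $h_l^*$, so $h_j$ is one of them. After relabeling, $h_j^*=h_j$. The measure $\sum_j\mu_j$ gives no mass to the intersections of different $h_j$. Restriction to $h_j\times\mathbb R^p$ therefore gives $\mu_j^*=\mu_j$ and $\nu_j^*=\nu_j$.

(b) Suppose that the bound fails. Since $\eta$ is bounded, there are models as in (a) such that, after relabeling,
$$\rho_n=\rho(P^n,P)\to0,\qquad 0<\eta_n=\max_j\sup_{x\in h_j\cap B}\operatorname{dist}(x,h_j^n)\to0,\qquad\rho_n^\theta=o(\eta_n).$$
Put $f_j=\widehat\mu_j$ and $g_j(|\xi|^2)=\widehat\nu_j(\xi)$, and define $f_j^n$ and $g_j^n$ in the same way. Then $f_j^n\to f_j$ locally uniformly on $\mathbb C^p$.

*Step 1: A linear equation.* Among the intervals on which all $g_j$ are positive, choose $I$ so that the rank of the family $(g_j)$ over $\mathbb C[t]$ is minimal. Shrinking $I$ does not change this rank. After shrinking it to avoid the zeros of a common denominator, we can write
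$$g_j=\sum_{a=1}^A\pi_{ja}\gamma_a,$$
where the $\pi_{ja}$ are polynomials and the $\gamma_a$ are continuous and independent over $\mathbb C[t]$ on every subinterval.

The Gram matrix of the $f_j$ on the real sphere $|\xi|^2=t$ is analytic in $t$. If it were always singular, it would have a continuous nonvanishing null vector on some interval. By Lemma 4 the $\mu_j$ would then be linearly dependent, which is false. So we may shrink $I$ further to make this matrix invertible on $I$. For large $n$ the Gram matrices of the $f_j^n$ have uniformly bounded inverses on $I$.

Let $m_j=\max_a\deg\pi_{ja}$, $m=\max_jm_j$ and $\mathcal G_j=\{\sum_a\pi_a\gamma_a:\deg\pi_a\le m_j\}$. Orthogonal projection in $L^2(I)$ gives
$$g_j^n=\sum_a\pi_{ja}^n\gamma_a+u_j^n,\qquad\deg\pi^n_{ja}\le m_j,\qquad u_j^n\perp\mathcal G_j .$$
Define $\Phi_a^n=\sum_j\{\pi_{ja}^n(s)f_j^n-\pi_{ja}(s)f_j\}$. For complex $\xi$ with $s(\xi)\in I$,
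$$E_n:=\sum_j\{g_j^n(s)f_j^n-g_j(s)f_j\}=\sum_ju_j^n(s)f_j^n+\sum_a\gamma_a(s)\Phi_a^n. \tag{9}$$
For real $\xi$, $E_n=\widehat{P^n}-\widehat P$. So its $L^2$ norm $\varepsilon_n(t)$ on the real sphere $|\xi|^2=t$ satisfies $\int_I\varepsilon_n^2\le C\rho_n^2$.

Choose affine functions $\ell_j$ with unit gradient such that $\ell_j$ vanishes on $h_j$ and does not vanish identically on any other $h_i$. Choose $\ell_j^n\to\ell_j$ with unit gradient and vanishing on $h_j^n$. Then $\Phi^n$ is annihilated by
$$D_n=\prod_j(\ell_j\ell_j^n)^{2m+1}(-i\partial).$$
These operators converge to an admissible $D$ with constant coefficients. The zeros of its form $\sigma$ are those of $\prod_j\nabla\ell_j\cdot\omega$.

*Step 2: A weighted norm.* For each unit vector $\omega\in\mathbb C^p$ there is a real skew matrix $S$ with $\sigma(e^S\omega)\ne0$. Indeed, it suffices to rotate a nonzero real or imaginary part of $\omega$ away from the hyperplanes $(\nabla\ell_j)^\perp$. Hence $\sigma(e^{zS}\omega)$ has no zeros on some small circle of values of $z$, centered at $0$, on which $\|e^{zS}\|\le2$. This persists for vectors near $\omega$, and $e^{zS}$ preserves $s$.

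By compactness and the maximum principle, there is $c_0>0$ with the following property. For every entire $\Phi$ and every $\xi\ne0$ there is $\xi'\ne0$ with
$$s(\xi')=s(\xi),\qquad|\xi'|\le2|\xi|,\qquad|\sigma(\xi'/|\xi'|)|\ge c_0,\qquad|\Phi(\xi')|\ge|\Phi(\xi)|. \tag{10}$$
Let $\psi$ be a smooth function from the unit sphere of $\mathbb C^p$ to $[1,5]$, equal to $1$ where $|\sigma|\ge c_0$ and to $5$ where $|\sigma|\le c_0/2$. Fix $\kappa$ with $1/(1-\theta)<\kappa<2$, and put
$$\varphi(\xi)=|\xi|^\kappa\psi(\xi/|\xi|),\qquad M_n=\max_{\mathbb C^p}|\Phi^n|e^{-\varphi-|s|^2}.$$
The maximum is attained at some $\xi_n$, because $\Phi^n$ has exponential type and $\kappa>1$. Since $2^\kappa<5$, (10) shows that $|\sigma(\xi_n/|\xi_n|)|>c_0/2$ whenever $M_n>0$ and $\xi_n\ne0$.

*Step 3: $M_n$ controls the subspaces.* Let $T_a^n$ be the compactly supported distribution with Fourier transform $\Phi_a^n$. For a polynomial $\chi$ we have $\langle T_a^n,\chi\rangle=\chi(-i\partial)\Phi_a^n(0)$. By Cauchy's estimates this is $O(M_n)$, uniformly over $\chi$ with bounded degree and coefficients.

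For a given $j$, put $Q_n=\prod_{i\ne j}(\ell_i\ell_i^n)^{2m+2}$. Let $\ell$ be any affine function with unit gradient that vanishes on $h_j^n$. For integers $b>2m_j$,
$$\langle T_a^n,\ell^bQ_n\chi\rangle=-\int\pi_{ja}(-\Delta)(\ell^bQ_n\chi)\,d\mu_j, \tag{11}$$
because the test function vanishes to sufficiently high order on the supports of all the other terms. Also $|\ell|\le\eta_n$ on $h_j\cap B$.

Choose $j$ and $\ell$ with $\sup_{h_j\cap B}|\ell|=\eta_n$, and $a$ with $\deg\pi_{ja}=m_j$. Take $b=2m_j+1$ and $\chi=\eta_n^{-1}\ell\circ\mathrm{Pr}_{h_j}$, where $\mathrm{Pr}$ denotes orthogonal projection. The right side of (11) is then
$$c_j\eta_n\int Q_n\chi^2\,d\mu_j+O(\eta_n^2),\qquad c_j\ne0 .$$
Here $\chi$ stays in a compact set of affine functions that are not identically zero on $h_j$, and the limit of $Q_n$ is positive $\mu_j$-almost everywhere. So the integral is bounded away from zero. We conclude that
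$$\eta_n=O(M_n),\qquad\text{and hence}\qquad M_n>0\ \text{ for large }n,\qquad\rho_n^\theta=o(M_n). \tag{12}$$
Taking instead $\ell=\ell_j^n$ and $b=2m_j+2$ in (11), we get, for all $j$, $a$ and fixed $\chi$,
$$\langle T_a^n,(\ell_j^n)^{2m_j+2}Q_n\chi\rangle=O(\eta_n^2)=o(M_n). \tag{13}$$
Finally, solving (9) for the $u_j^n(t)$ on each real sphere, by means of the Gram matrices, gives
$$\|u_j^n\|_{L^2(I)}=O(\rho_n+M_n)=O(M_n). \tag{14}$$

*Step 4: The maximizers are bounded.* For fixed $t\in I$, the function $E_n$ on $\{s=t\}$ is the Fourier transform of a measure on $B$ with total variation at most $2$. By Taylor's formula, its spherical harmonic component of degree $l$ on the real sphere has norm at most
$$\min\{\varepsilon_n(t),\,C^{l+1}/l!\}\le\varepsilon_n(t)^\theta\,(C^{l+1}/l!)^{1-\theta}.$$
A homogeneous polynomial of degree $l$ is bounded at $\xi\in\mathbb C^p$ by $C^{l+1}|\xi|^l$ times its $L^2$ norm on that sphere. So the harmonic expansion converges to an entire function, which agrees with $E_n$ on the complex sphere. Summation over $l$ gives
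$$|E_n(\xi)|\le C\varepsilon_n(t)^\theta\exp\big(C|\xi|^{1/(1-\theta)}\big)\qquad\text{when }s(\xi)=t. \tag{15}$$

Suppose that $R_n=|\xi_n|\to\infty$ along a subsequence. We have $\nabla\varphi=O(|\xi|^{\kappa-1})$ with $\kappa<2$. By Step 2, Lemma 1 applies along a further subsequence, with $\lambda=0$. It provides curves $\xi_n(t)$ and a nonzero polynomial vector $v$.

Evaluate (9) at $\xi_n(t)$ and divide by $|\Phi^n(\xi_n)|\ge M_n\exp(R_n^\kappa)$. The left side tends to zero in $L^2(I)$ by (12) and (15). The terms $u_j^nf_j^n$ do too, by (14) and the bound $|f_j^n(\xi)|\le e^{C|\xi|}$. Hence $\sum_av_a\gamma_a=0$ on $I$, contrary to Step 1. So the $\xi_n$ are bounded.

*Step 5: Passage to the limit.* Along a subsequence, $\Phi^n/M_n$ converges locally uniformly to an entire function $\Phi$. It satisfies $D\Phi=0$ and $|\Phi|\le\exp(5|\xi|^\kappa+|s|^2)$, and $\Phi\ne0$ by Step 4. Solving (9) as for (14) shows that $u_j^n/M_n$ converges in $L^2(I)$ to a continuous function $u_j\perp\mathcal G_j$, with
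$$\sum_ju_j(s)f_j+\sum_{a\le A}\gamma_a(s)\Phi_a=0\quad\text{for real }\xi\text{ with }s(\xi)\in I .$$
Add some of the $u_j$ to $\gamma_1,\dots,\gamma_A$ to obtain a maximal family $\gamma_1,\dots,\gamma_{A'}$ that is independent over $\mathbb C[t]$. Put $\Phi_a=0$ for $a>A$. Then $r_0u_j=\sum_{a\le A'}r_{ja}\gamma_a$ for polynomials $r_0\ne0$ and $r_{ja}$.

By (F), the functions $r_0(s)\Phi_a+\sum_jr_{ja}(s)f_j$ are annihilated by a power of $D$. They satisfy (8), so they vanish by the last assertion of Lemma 2. In terms of the linear functionals $T_a(\chi)=\chi(-i\partial)\Phi_a(0)$ on polynomials,
$$r_0(-\Delta)T_a+\sum_ir_{ia}(-\Delta)\mu_i=0. \tag{16}$$

Fix $j$ and put $w=\prod_{i\ne j}\ell_i$. Define the *order* of a functional $T$ as the least integer $b\ge-1$ such that $w^K\ell_j^{b+1}T=0$ for some $K$. The order of a sum is at most the larger of the two orders, with equality when they differ. If $T$ has order $-1$, so has $\Delta T$. If $T$ has order $b\ge0$, the Leibniz rule gives
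$$w^K\ell_j^{b+2}\Delta T=(b+2)(b+1)\,w^K\ell_j^{b}\,T\quad\text{for all large }K,$$
so $\Delta T$ has order exactly $b+2$. The measure $\mu_j$ has order $0$ by non-degeneracy, and the other $\mu_i$ have order $-1$. By (13), $T_a$ has order at most $2m_j+1$.

Divide $r_{ja}=r_0q_{ja}+r'$, with $\deg r'<\deg r_0$. By (16), the functionals
$$r_0(-\Delta)\{T_a+q_{ja}(-\Delta)\mu_j\}\qquad\text{and}\qquad r'(-\Delta)\mu_j$$
have the same order. The order of the first is either $-1$ or at least $2\deg r_0$. If $r'\ne0$, the order of the second is $2\deg r'$, which is neither. So $r'=0$, and $T_a+q_{ja}(-\Delta)\mu_j$ has order $-1$.

It follows that $\deg q_{ja}\le m_j$, and that $q_{ja}=0$ for $a>A$, since then $T_a=0$. Thus $u_j=\sum_{a\le A}q_{ja}\gamma_a$ belongs to $\mathcal G_j$. As $u_j\perp\mathcal G_j$, we get $u_j=0$. This holds for every $j$, so all the $r_{ja}$ vanish. Therefore $r_0(s)\Phi=0$, which contradicts $\Phi\ne0$. ∎

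### 7.5. Proof of Theorem 3

Let $P_n$ be the empirical distribution before replacement. The functions $\xi\mapsto e^{i\xi\cdot x}$ have norm one in the Hilbert space that defines $\rho$. Hence $\rho(\widetilde P_n,P_n)\le2\alpha$ and $E\rho(P_n,P)\le n^{-1/2}$. The bounded differences inequality gives
$$\rho(P_n,P)\le\{1+\sqrt{2\log(1/\delta)}\}\,n^{-1/2}$$
with probability at least $1-\delta$. By the Borel–Cantelli lemma, $\rho(P_n,P)\to0$ almost surely.

Since the true model belongs to $\mathcal C$, (3) implies $\rho(P^n,P)\le2\rho(\widetilde P_n,P)+3n^{-1/2}$. Both assertions now follow from Theorem 2. ∎

## References

Bordes, L., Mottelet, S. and Vandekerkhove, P. (2006) Semiparametric estimation of a two-component mixture model. *Ann. Statist.*, 34, 1204–1232.

Bryant, P. and Williamson, J. A. (1978) Asymptotic behaviour of classification maximum likelihood estimates. *Biometrika*, 65, 273–281.

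Chakraborty, S. and Nguyen, X. (2026) Learning mixtures of nonparametric and convolutional measures on effectively low-dimensional affine spaces. arXiv:2604.17236.

Chérief-Abdellatif, B.-E. and Alquier, P. (2022) Finite sample properties of parametric MMD estimation: robustness to misspecification and dependence. *Bernoulli*, 28, 181–213.

Donoho, D. L. and Liu, R. C. (1988) The "automatic" robustness of minimum distance functionals. *Ann. Statist.*, 16, 552–586.

García-Escudero, L. A., Gordaliza, A., San Martín, R., Van Aelst, S. and Zamar, R. (2009) Robust linear clustering. *J. R. Statist. Soc.* B, 71, 301–318.

Gassiat, É., Le Corff, S. and Lehéricy, L. (2022) Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.*, 50, 303–323.

Genovese, C. R., Perone-Pacifico, M., Verdinelli, I. and Wasserman, L. (2012) Manifold estimation and singular deconvolution under Hausdorff loss. *Ann. Statist.*, 40, 941–963.

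González-Sanz, A., Mordant, G., Samperio, Á. and Sen, B. (2025) Estimation of algebraic sets: extending PCA beyond linearity. arXiv:2508.01976.

Holzmann, H., Munk, A. and Gneiting, T. (2006) Identifiability of finite mixtures of elliptical distributions. *Scand. J. Statist.*, 33, 753–763.

Hunter, D. R., Wang, S. and Hettmansperger, T. P. (2007) Inference for mixtures of symmetric distributions. *Ann. Statist.*, 35, 224–251.

Lerman, G. and Zhang, T. (2011) Robust recovery of multiple subspaces by geometric $l_p$ minimization. *Ann. Statist.*, 39, 2686–2715.

Van Aelst, S., Wang, X., Zamar, R. H. and Zhu, R. (2006) Linear grouping using orthogonal regression. *Comput. Statist. Data Anal.*, 50, 1287–1312.

Zalcman, L. (1975) A heuristic principle in complex function theory. *Amer. Math. Monthly*, 82, 813–817.

Zamar, R. H. (1989) Robust estimation in the errors-in-variables model. *Biometrika*, 76, 149–160.
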